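\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of $\mathcal{C}^1$-approximation with rational neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holler and Morina proved that functions of H\"older regularity $\beta>2$ can be approximated in the $\mathcal{C}^1$-norm at rate $N^{-(\beta-1)}$ by rational neural networks of width $\mathcal{O}(N)$, constant depth and degree $\mathcal{O}(N^\epsilon)$. We give a short proof that rests on Taylor's theorem alone. The approximant is an explicit weighted mean of Taylor polynomials, and it is computed exactly by a network of depth two whose degree does not depend on $N$. The same network also approximates the derivatives of higher order.
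\end{abstract}

\section{Introduction}

When a neural network stands in for an unknown term of a differential equation, one often has to control its derivatives as well as its values. This calls for approximation results in the $\mathcal{C}^1$-norm. Networks built from rational functions are of particular interest here, since they are used to recover physical laws in symbolic form, see for instance \cite{morina26}.

Approximation by rational neural networks in the uniform norm has been studied in several works. Telgarsky \cite{telgarsky17} compares rational functions with ReLU networks, Boull\'e, Nakatsukasa and Townsend \cite{boulle20} obtain sharper bounds by composing rational functions of low degree, and Tang and Townsend \cite{tang26} extend the comparison to smooth activations.

The $\mathcal{C}^1$-result quoted in the abstract is \cite[Theorem 11]{holler25}, and the proof given there is the only one we know of. It begins by estimating the derivatives of Newman's rational functions \cite{newman64}, which yields a $\mathcal{C}^1$-approximation of $\max(x,0)^2$. The target function is then replaced by a tensor-product spline, using the approximation theorem and coefficient bounds of \cite{belomestny23}. Finally, the rational approximation is inserted into the quadratic $B$-splines, and its error is followed through the $B$-spline recursion and the tensor products.

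Our strategy is to work with an approximant that is rational from the outset, so that there is only one error to estimate. We average the Taylor polynomials of the target at the points of a grid, using positive rational weights. The derivative of each weight is at most a constant times $N$ times the weight itself. This property passes to the normalized weights, so the estimate for the gradient takes just one more line than the estimate for the values.

The tools behind this are classical. Normalized inverse-distance weights are due to Shepard \cite{shepard68}, and convergence rates for their combination with Taylor polynomials were established by Farwig \cite{farwig86}. Our approximant is a variant of this Shepard--Taylor formula with nonsingular tensor-product weights. The gradient estimate follows the pattern of the partition of unity method \cite{melenk96}; see \cite{zuppa03} for Sobolev estimates of local Shepard formulas. For neural networks, localized Taylor polynomials were used by Yarotsky \cite{yarotsky17}, and later in \cite{boulle20} for rational activations and in \cite{deryck21,guehring21} for Sobolev norms. In those works the network has to approximate the partition of unity or the products with it. Here both are represented exactly.

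\paragraph{Contributions.} We give a self-contained proof of \cite[Theorem 11]{holler25} that uses no splines, no rational approximation of nonsmooth functions and no propagation of errors through layers. What we add to the ideas above is a choice of weights for which the Shepard--Taylor formula is itself an admissible network of width $\mathcal{O}(N)$. The result is stronger than the original: the depth is $2$ in place of $\lfloor\beta\rfloor+2$, the degree is bounded in place of $\mathcal{O}(N^\epsilon)$, and every $\beta>1$ is allowed. We also obtain $\mathcal{C}^k$-approximation for $k\geq2$, which \cite{holler25} names as a topic for further work.

\paragraph{Structure of the paper.} Section \ref{sec:aux} collects four elementary inequalities for the weights. Subsection \ref{subsec:first} contains the main theorem and its proof. Higher derivatives are treated in Subsection \ref{subsec:higher}, on which the main theorem does not depend.

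\section{Auxiliary results}
\label{sec:aux}

As in \cite{holler25}, denominators are required to be positive on the whole space.

\begin{definition}[Rational functions]
A function $r:\mathbb{R}^n\to\mathbb{R}$ is rational of degree at most $D$ if $r=P/Q$ for polynomials $P,Q$ of total degree at most $D$ with $Q>0$ on $\mathbb{R}^n$.
\end{definition}

Throughout, $\Vert\cdot\Vert$ is the Euclidean norm. For $d,N\in\mathbb{N}$ we put $J=\{0,\dots,N\}^d$ and attach to each grid point $j/N$, $j\in J$, the polynomial
\begin{equation}
\label{eq:rho}
\rho_j(x):=\prod_{l=1}^d\left(1+(Nx_l-j_l)^2\right).
\end{equation}
Our weights will be negative powers of these polynomials.

\begin{lemma}
\label{lem:weights}
For $x\in[0,1]^d$, $j\in J$ and $1\leq i\leq d$ we have
\begin{align*}
&\textup{(a)}\quad \rho_j(x)\geq 1+N^2\Vert x-j/N\Vert^2, &&\textup{(b)}\quad \vert\partial_i\rho_j(x)\vert\leq N\rho_j(x),\\
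&\textup{(c)}\quad \min_{j\in J}\rho_j(x)\leq 2^d, &&\textup{(d)}\quad \sum_{j\in J}\rho_j(x)^{-1}\leq 5^d.
\end{align*}
\end{lemma}

\begin{proof}
Expanding the product gives (a), and (b) follows from $2\vert t\vert\leq1+t^2$. For (c), take $j_l=\lfloor Nx_l\rfloor$. The sum in (d) is the product over $l$ of the sums $\sum_{k=0}^N(1+(Nx_l-k)^2)^{-1}$. On either side of $Nx_l$, the successive integers are at distance at least $0,1,2,\dots$ from it. Hence each of these $d$ sums is at most
\[
2\sum_{k=0}^\infty\frac{1}{1+k^2}\leq 2\left(1+\frac12+\sum_{k=2}^\infty\frac1{k(k-1)}\right)=5.\qedhere
\]
\end{proof}

\section{Main result}

\subsection{First order approximation}
\label{subsec:first}

We write $\Vert f\Vert_{\mathcal{C}^k}$ for the largest supremum norm on $[0,1]^d$ of a derivative $D^\gamma f_i$, $\vert\gamma\vert\leq k$, of a component of $f$. Let $\beta=s+\delta$ with $s\in\mathbb{N}$ and $0\leq\delta\leq1$, which includes the choice $s=\lfloor\beta\rfloor$ of \cite{holler25}. The H\"older ball $\mathcal{H}^\beta_p([0,1]^d,H)$ consists of all $f\in\mathcal{C}^s([0,1]^d,\mathbb{R}^p)$ with $\Vert f\Vert_{\mathcal{C}^s}\leq H$ and
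\begin{equation}
\label{eq:hoelder}
\vert D^\gamma f_i(x)-D^\gamma f_i(y)\vert\leq H\min(1,\Vert x-y\Vert)^\delta
\end{equation}
for $\vert\gamma\vert=s$, $1\leq i\leq p$ and $x\neq y$ in $[0,1]^d$. The networks are those of \cite[Definition 10]{holler25}.

\begin{definition}[Rational neural network]
\label{def:network}
A rational neural network of depth $L$ is a composition $\mathcal{R}_L\circ\dots\circ\mathcal{R}_1$ of maps $\mathcal{R}_i:\mathbb{R}^{n_{i-1}}\to\mathbb{R}^{n_i}$ whose components, called activation functions, are rational. Its width is $\max_{0\leq i\leq L}n_i$.
\end{definition}

A degree that is independent of $N$ is $\mathcal{O}(N^\epsilon)$ for every $\epsilon>0$. The following theorem therefore contains \cite[Theorem 11]{holler25}.

\begin{theorem}
\label{thm:main}
Let $\beta>1$, $p,d\in\mathbb{N}$ and $H>0$, and let $m$ be the smallest even integer with $m\geq\beta/2+1$. For every $f\in\mathcal{H}^\beta_p([0,1]^d,H)$ and $N\in\mathbb{N}$ there is a rational neural network $\mathcal{R}^N_f$ of depth $2$ and width $\max(d(N+1),p)$, with activation functions of degree at most $dm+s$, such that
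\[
\Vert f-\mathcal{R}_f^N\Vert_{\mathcal{C}^1}\leq cHN^{-(\beta-1)}.
\]
The constant $c$ depends only on $d$ and $\beta$.
\end{theorem}

\begin{proof}
Let $T_j$ be the Taylor polynomial of $f$ of order $s$ at $j/N$, and define
\begin{equation}
\label{eq:approximant}
w_j:=\rho_j^{-m},\qquad W:=\sum_{j\in J}w_j,\qquad \varphi_j:=\frac{w_j}{W},\qquad \mathcal{R}_f^N:=\sum_{j\in J}\varphi_jT_j.
\end{equation}
We first write $\mathcal{R}_f^N$ as a network and then estimate its error. The first layer will not depend on $f$, so all $p$ components can share it, and we may assume $p=1$.

\paragraph{Design of the network.} The first layer outputs the $d(N+1)$ values
\[
x_l\quad\text{and}\quad z_{l,k}=\frac{1+(Nx_l)^2}{1+(Nx_l-k)^2},\qquad 1\leq l\leq d,\quad 1\leq k\leq N,
\]
which are rational functions of $x$ of degree at most $2$. With $z_{l,0}$ standing for the constant $1$, the second layer is
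\begin{equation}
\label{eq:output}
(x,z)\mapsto\frac{\sum_{j\in J}T_j(x)\prod_{l=1}^dz_{l,j_l}^m}{\sum_{j\in J}\prod_{l=1}^dz_{l,j_l}^m}.
\end{equation}
The denominator is at least $1$ for all real $z$, because $m$ is even and the term with $j=0$ equals $1$. Thus \eqref{eq:output} is rational of degree at most $dm+s$. Inserting the first layer turns $\prod_lz_{l,j_l}^m$ into $\rho_0^mw_j$. The factor $\rho_0^m$ cancels, and the network computes $\mathcal{R}_f^N$.\footnote{In \cite{holler25} the zero function is formally not counted as rational. If the numerator in \eqref{eq:output} vanishes identically, one can use the constant $HN^{-\beta}$ as output instead, which increases $c$ by at most $1$.}

\paragraph{Approximation rate.} Fix $x\in[0,1]^d$ and $\vert\gamma\vert\leq s$, and write $a=j/N$ and $n=s-\vert\gamma\vert$. Taylor's theorem with Lagrange remainder gives
\[
D^\gamma(f-T_j)(x)=\sum_{\vert\alpha\vert=n}\left(D^{\alpha+\gamma}f(\xi)-D^{\alpha+\gamma}f(a)\right)\frac{(x-a)^\alpha}{\alpha!}
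\]
for some $\xi$ on the segment from $a$ to $x$ (with $\xi=x$ if $n=0$). Since $\sum_{\vert\alpha\vert=n}1/\alpha!=d^n/n!\leq d^s$, we obtain from \eqref{eq:hoelder} that
\[
\vert D^\gamma(f-T_j)(x)\vert\leq d^sH\Vert x-j/N\Vert^{\beta-\vert\gamma\vert}\leq d^sHN^{\vert\gamma\vert-\beta}\rho_j(x)^{m-1},
\]
where the last step uses Lemma \ref{lem:weights}(a) and $\beta/2\leq m-1$. By Lemma \ref{lem:weights}(c) we have $W\geq2^{-dm}$, that is, $\varphi_j\leq2^{dm}\rho_j^{-m}$. Multiplying the two bounds and summing with Lemma \ref{lem:weights}(d), we find on $[0,1]^d$ that
\begin{equation}
\label{eq:key}
\sum_{j\in J}\varphi_j\,\vert D^\gamma(f-T_j)\vert\leq c_0HN^{\vert\gamma\vert-\beta},\qquad c_0:=2^{dm}5^dd^s.
\end{equation}
Next, Lemma \ref{lem:weights}(b) gives $\vert\partial_iw_j\vert\leq mNw_j$, and summing over $j$ gives $\vert\partial_iW\vert\leq mNW$. Therefore
\[
\vert\partial_i\varphi_j\vert=\varphi_j\left\vert\frac{\partial_iw_j}{w_j}-\frac{\partial_iW}{W}\right\vert\leq2mN\varphi_j.
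\]
As the $\varphi_j$ sum to one, $f-\mathcal{R}_f^N=\sum_j\varphi_j(f-T_j)$. Hence \eqref{eq:key} yields $\vert f-\mathcal{R}_f^N\vert\leq c_0HN^{-\beta}$ and, by the product rule,
\[
\vert\partial_i(f-\mathcal{R}_f^N)\vert\leq\sum_{j\in J}\varphi_j\big(2mN\vert f-T_j\vert+\vert\partial_i(f-T_j)\vert\big)\leq(2m+1)c_0HN^{1-\beta}.
\]
This proves the theorem with $c=(2m+1)c_0$.
\end{proof}

Viewing the network as a single rational function, we recover \cite[Corollary 12]{holler25} with degree $\mathcal{O}(N)$ in place of $\mathcal{O}(N^{d+\epsilon})$.

\begin{corollary}
\label{cor:rational}
Each component of the approximant $\mathcal{R}_f^N$ in \eqref{eq:approximant} is a rational function on $\mathbb{R}^d$ of degree at most $2dmN+s$.
\end{corollary}

\begin{proof}
Multiply the numerator and denominator of $\sum_jw_jT_j/\sum_jw_j$ by
\[
\prod_{l=1}^d\prod_{k=0}^N\left(1+(Nx_l-k)^2\right)^m.
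\]
This turns every $w_j$ into a positive polynomial of degree $2dmN$.
\end{proof}

\begin{remark}[Comparison to polynomials]
The relation between degree and error in Corollary \ref{cor:rational} is the one familiar from Jackson-type theorems on simultaneous polynomial approximation, see \cite{bagby02}. We do not claim it as a new rate for rational functions, and no such theorem is used above.
\end{remark}

\begin{remark}[Number of coefficients]
The smaller depth and degree are not paid for by a larger order of nonzero coefficients. The first layer has $\mathcal{O}(N)$ of them, and \eqref{eq:output} has $\mathcal{O}(N^d)$, as does the output layer constructed in \cite{holler25}.
\end{remark}

\begin{remark}[Different architecture]
Definition \ref{def:network} admits multivariate denominators, but in the network constructed in \cite{holler25} every non-polynomial activation is univariate. This can be arranged here as well, with depth $4$, width $\mathcal{O}(N)$ and bounded degree. The denominator of \eqref{eq:output} equals $\prod_lS_l$, where $S_l:=\sum_{k=0}^Nz_{l,k}^m\geq1$. Keep the first layer, and let the second compute the $S_l$ and the monomials $x_l^\nu z_{l,k}^m$ for $0\leq\nu\leq s$, $0\leq k\leq N$. Let the third pass on these monomials and apply $t\mapsto t/(t^2+\eta)$, with $\eta>0$, to each $S_l$. A polynomial output layer of degree at most $2d$ then produces $\mathcal{R}_f^N\prod_lS_l^2/(S_l^2+\eta)$. For fixed $N$, this tends to $\mathcal{R}_f^N$ in $\mathcal{C}^1([0,1]^d)$ as $\eta\to0$, so a small enough $\eta$ preserves the rate.
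\end{remark}

\subsection{Higher order approximation}
\label{subsec:higher}

Estimate \eqref{eq:key} holds for all $\vert\gamma\vert\leq s$. To treat higher derivatives, it only remains to differentiate the $\varphi_j$ more often.

\begin{corollary}
\label{cor:higher}
For $0\leq k\leq s$, the network \eqref{eq:approximant} satisfies
\[
\Vert f-\mathcal{R}_f^N\Vert_{\mathcal{C}^k}\leq c'HN^{-(\beta-k)},
\]
where $c'$ depends only on $d$ and $\beta$.
\end{corollary}

\begin{proof}
Consider positive smooth functions $g$ with
\begin{equation}
\label{eq:relative}
\vert D^\alpha g\vert\leq CN^{\vert\alpha\vert}g\qquad\text{for all }\vert\alpha\vert\leq s.
\end{equation}
Differentiating \eqref{eq:rho} factor by factor shows that each $\rho_j$ has this property with $C=2^s$. The property passes to sums of any number of terms with the same $C$. It passes to the product of two functions by Leibniz' rule, and to $1/g$ by induction on $\vert\alpha\vert$ in the identity
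\[
D^\alpha(1/g)=-\sum_{0\neq\mu\leq\alpha}\binom{\alpha}{\mu}\frac{D^\mu g}{g}\,D^{\alpha-\mu}(1/g),\qquad\alpha\neq0.
\]
In the last two cases the new constant depends only on $C$ and $s$. Thus $w_j$, $W$ and $\varphi_j$ satisfy \eqref{eq:relative} with a constant $C$ depending only on $m$ and $s$. For $\vert\gamma\vert\leq k$, Leibniz' rule and \eqref{eq:key} now give
\[
\vert D^\gamma(f-\mathcal{R}_f^N)\vert\leq\sum_{\alpha\leq\gamma}\binom{\gamma}{\alpha}CN^{\vert\alpha\vert}\sum_{j\in J}\varphi_j\vert D^{\gamma-\alpha}(f-T_j)\vert\leq2^sCc_0HN^{k-\beta}.\qedhere
\]
\end{proof}

\section{Conclusions}

A mean of Taylor polynomials with the weights $\rho_j^{-m}$ is a rational neural network of depth two, width $\mathcal{O}(N)$ and bounded degree. The single estimate \eqref{eq:key} for this mean gives the $\mathcal{C}^1$-approximation theorem of Holler and Morina, together with its analogue in $\mathcal{C}^k$ for every $k\leq s$. Like their construction, ours relies on multivariate activation functions to accommodate $\mathcal{O}(N^d)$ coefficients in a network of width $\mathcal{O}(N)$. We have not tried to determine the least degree for which this is possible at depth two.

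\end{document}
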